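# Fine-Tuning Discrete Diffusion Models at the Optimal Rate without Global Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Zekri and Boullé (2025) proved that the coupled sampling and optimization equations behind Score Entropy Policy Optimization (SEPO) bring the mean squared gradient to $\mathcal O(S^{-1/2})$ in time $S$. Their analysis needs the sampler to mix over the whole state space, which can take exponentially long for multimodal sequence distributions. We prove faster rates from weaker hypotheses: the sampler only has to leave sets of mass at most $1/K$, and parameter updates must move mass locally. Starting from the model's own distribution, a clipped step size brings the step-weighted mean squared gradient to $\mathcal O\big(K\log(1+\sqrt S/K)/S\big)$. For every $K\ge14$, no step size schedule does better, logarithm included. For the unweighted mean, the optimal exponent is $2/3$. The main tool is a bound on how far a Markov chain lags behind a moving target, which needs neither a spectral gap nor reversibility.

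## 1 Introduction

Policy gradient fine-tuning of a discrete diffusion model alternates between drawing samples and updating parameters. For SEPO, Zekri and Boullé (2025) model this alternation by two coupled differential equations. One evolves the law of the samples under a corrector Markov chain. The other moves the parameter along a gradient computed from that law. Their convergence theorem gives the rate $\mathcal O(S^{-1/2})$ for the mean squared gradient.

This guarantee depends on a log-Sobolev constant of the corrector. The corrector changes one token at a time, so this constant can be exponentially small in the sequence length, already for a mixture of two product distributions. A standard Lyapunov argument improves the rate to $\mathcal O(1/S)$, but its constant is still exponentially large.

We remove the dependence on global mixing and determine the rate that remains. The difficulty is that a slowly mixing chain does not forget its errors, so small lags can accumulate throughout training. We show that local mixing limits this accumulation to a logarithm of the training time.

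**Main contributions.**

1) We prove a **tracking bound without a spectral gap** (Theorem 3.5). If the parameter moves at speed $v$ for a time $S$, the sampler stays within $\mathcal O\big(vK\log(1+\sqrt S/K)\big)$ of its target. Bounds based on the action of the path give $v\sqrt S$.

2) We deduce **faster convergence under weaker hypotheses** on the model (Theorem 3.6). For token-wise noise and mixtures of product distributions with fixed weights, the rate is $\mathcal O(\log S/S)$, however far apart the modes are.

3) We prove **lower bounds for all step size schedules** (Theorem 3.8). For the weighted mean and the best iterate, they match the upper bound up to a universal constant.

The table summarizes the rates for the squared gradient. Its last two rows assume that the sampler starts at its initial target.

| Result | Mixing required | Time average | Step-weighted average, best iterate |
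|---|---|---|---|
| Zekri and Boullé (2025) | global | $S^{-1/2}$ | $S^{-1/2}$ |
| Remark 3.7 (standard argument) | global | $S^{-1}$ | $S^{-1}$ |
| **Theorem 3.6**, $K$ fixed | sets of mass $\le 1/K$ | $(K\log S/S)^{2/3}$, optimal exponent | $K\log S/S$, optimal for $K\ge14$ |
| **Theorem 3.6**, $K=\infty$ | none | $S^{-1/3}$ | $S^{-1/2}$, optimal |

## 2 Background and preliminaries

### 2.1 Related works

**Optimization through sampling.** The closest work is the theorem of Zekri and Boullé (2025). It adapts an argument of Marion et al. (2025), who obtained $\mathcal O((\log S)^2/\sqrt S)$ for Langevin dynamics under a log-Sobolev inequality. When the inner dynamics contract globally, a small constant step size is known to suffice in feedback optimization (Hauswirth et al., 2021) and in bilevel optimization (Dagréou et al., 2022). Zhang and Akyildiz (2026) analyze particle-based schemes under a joint contractivity condition. We assume no global contraction.

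**Sampling a moving target.** Adiabatic bounds control the lag of a chain through the spectral gaps along its path; see Costa et al. (2026) for a recent version. Guo et al. (2025) avoid such constants for annealed Langevin dynamics by bounding the KL error by the Wasserstein action of the path. He et al. (2026) develop an action framework on finite spaces. At speed $v$ over a time $S$, the action is of order $v^2S$. Our hypotheses use more structure than finite action and give $v^2K^2\log^2S$. Koehler et al. (2024) also exploit local mixing and a good initialization, for a target that does not move.

**Borrowed tools.** Assumption 3.1 below is a Faber–Krahn inequality, as in the spectral profile of Goel et al. (2006). Comparing a whole curve of divergences with a barrier is an idea of Lovász and Simonovits (1993). Our smoothing of that curve uses the power means behind the divergences of Österreicher and Vajda (2003). The argument at a contact point is the usual one for comparison principles (Crandall et al., 1992).

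### 2.2 Discrete diffusion

Let $\mathcal X$ be a finite space and $\mathcal P$ its probability simplex. We write $\nu[f]=\sum_x\nu(x)f(x)$. For a rate matrix $Q$, the entry $Q(y,x)$ is the rate of jumps from $x$ to $y$.

**Target and sampler.** The model defines a positive distribution $\pi_\theta$, of class $C^1$ in $\theta\in\mathbb R^p$. The sampler has a rate matrix $Q^\theta$, continuous in $\theta$, with $Q^\theta\pi_\theta=0$. Its Dirichlet form is
$$\mathcal E_\theta(f)=\frac12\sum_{x\ne y}\pi_\theta(x)Q^\theta(y,x)\big(f(y)-f(x)\big)^2 .$$

**Corrector.** SEPO uses the corrector of Campbell et al. (2022), which adds the forward noising matrix $Q$ to its time reversal:
$$Q^\theta(y,x)=Q(y,x)+\frac{\pi_\theta(y)}{\pi_\theta(x)}\,Q(x,y),\qquad x\neq y. \tag{1}$$
In this case $\mathcal E_\theta=\mathcal D_{\pi_\theta}$, where
$$\mathcal D_\nu(f)=\sum_{x\ne y}\nu(x)Q(y,x)\big(f(y)-f(x)\big)^2$$
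is linear in $\nu$. Our upper bounds hold for general $Q^\theta$. Our lower bounds use correctors of the form (1).

### 2.3 Fine-tuning through sampling

**Coupled equations.** Let $\ell$ be a $C^1$ loss, and let $\Delta>0$ satisfy $\ell(\theta_0)-\inf\ell\le\Delta$. The policy gradient is a continuous map $\Gamma:\mathcal P\times\mathbb R^p\to\mathbb R^p$ with $\Gamma(\pi_\theta,\theta)=\nabla\ell(\theta)$. The dynamics are
$$\dot q_s=Q^{\theta_s}q_s,\qquad \dot\theta_s=-\beta_s\,\Gamma(q_s,\theta_s),\qquad 0\le s\le S. \tag{2}$$
The natural initial condition is $q_0=\pi_{\theta_0}$, the law produced by one denoising pass of the pretrained model.

**Known rate.** Zekri and Boullé (2025) assume $\|\nabla_\theta\pi_\theta(x)\|\le C$, $\pi_\theta(x)>\varepsilon$, and Assumption 3.3 below. Their proof also uses a bound on $\|\Gamma\|$ and the log-Sobolev inequality
$$2\mu\,\mathrm{KL}(\nu\|\pi_\theta)\le-\sum_x (Q^\theta\nu)(x)\log\frac{\nu(x)}{\pi_\theta(x)}, \tag{3}$$
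with $\mu>0$ uniform in $\theta$. For $\beta_s=\min(1,s^{-1/2})$, they obtain $\frac1S\int_0^S\|\nabla\ell(\theta_s)\|^2ds=\mathcal O(S^{-1/2})$.

## 3 Methods

### 3.1 Local mixing

The following assumptions are required for all $\theta$.

**Assumption 3.1.** *There exist $\lambda>0$ and $K\in[2,\infty]$ such that $\lambda\,\pi_\theta[f^2]\le\mathcal E_\theta(f)$ whenever $\pi_\theta(f\neq0)\le1/K$.*

Informally, the chain leaves small sets at rate $\lambda$, but it may have up to about $K$ modes that do not communicate. For $K=\infty$ the assumption is empty.

**Assumption 3.2.** *There exists $G>0$ such that, for all $f:\mathcal X\to[0,1]$,*
$$\big\|\nabla_\theta\,\pi_\theta[f]\big\|\le G\Big(\lambda^{-1}\mathcal E_\theta(f)+\pi_\theta[f(1-f)]\Big).$$

For the indicator of a set, this says that a parameter update changes the mass of the set at most in proportion to the flow across its boundary.

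**Assumption 3.3.** *There exists $C_\Gamma>0$ such that $\|\Gamma(\nu,\theta)-\Gamma(\nu',\theta)\|\le C_\Gamma\sqrt{\mathrm{KL}(\nu\|\nu')}$ for all $\nu,\nu'\in\mathcal P$.*

The last assumption is unchanged from the earlier work. The first two cover both the earlier setting and multimodal targets.

> **Proposition 3.4 (Sufficient conditions).**
>
> (a) Suppose that (3) holds and $\|\nabla_\theta\log\pi_\theta(x)\|\le G_0$. In the setting of Zekri and Boullé one can take $G_0=C/\varepsilon$. Then Assumptions 3.1 and 3.2 hold with $K=2$, $\lambda=\mu/2$ and $G=2G_0$.
>
> (b) Let $Q^\theta$ be the corrector (1), and let $\pi_\theta=\sum_iw_i\pi^i_\theta$ be a finite mixture with weights $w_i\ge w_{\min}>0$ independent of $\theta$. Suppose that $\|\nabla_\theta\pi^i_\theta(x)\|\le G_0\,\pi_\theta^i(x)$ and $\mu\operatorname{Var}_{\pi^i_\theta}(f)\le\mathcal D_{\pi_\theta^i}(f)$ for all $i,x,f$. Then Assumptions 3.1 and 3.2 hold with $K=2/w_{\min}$, $\lambda=\mu/2$ and $G=2G_0$.

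### 3.2 Sampling a moving target

Our bounds are expressed through
$$W(S)=1+K\log\Big(1+\frac{\sqrt{\lambda S}}{K}\Big),$$
with $W(S)=1+\sqrt{\lambda S}$ when $K=\infty$.

> **Theorem 3.5 (Tracking without a spectral gap).** Suppose that Assumptions 3.1 and 3.2 hold. Let $(\theta_s)_{s\le S}$ be any $C^1$ path with $\|\dot\theta_s\|\le v$, and let $\dot q_s=Q^{\theta_s}q_s$ with $q_0=\pi_{\theta_0}$. If $\eta:=2^{14}Gv\,W(S)/\lambda\le1$, then
> $$\mathrm{KL}(q_s\|\pi_{\theta_s})\le\chi^2(q_s\|\pi_{\theta_s})\le\eta^2,\qquad 0\le s\le S.$$

The proof keeps the distribution of the ratio $q_s/\pi_{\theta_s}$ below a slowly widening barrier. If the two touch at some level, few states can have a ratio near that level. These states form a small set, so Assumption 3.1 provides dissipation at exactly the level where the barrier could be crossed.

### 3.3 Convergence bounds

Theorem 3.5 suggests limiting the speed of the parameter, which amounts to clipping the gradient. Set
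$$\kappa=\frac{2^{15}\,C_\Gamma\,G\,W(S)}{\lambda},\qquad e_0=C_\Gamma\sqrt{\mathrm{KL}(q_0\|\pi_{\theta_0})}.$$
We have not optimized numerical constants.

> **Theorem 3.6 (Convergence without global mixing).** Under Assumptions 3.1–3.3, every solution of (2) satisfies the following.
>
> (a) Let $v=2\sqrt{\Delta/(\kappa S)}$, $\epsilon=\kappa v+e_0$ and $\beta_s=v/\max\{\epsilon,\|\Gamma(q_s,\theta_s)\|\}$. Then
> $$\frac{\int_0^S\beta_s\|\nabla\ell(\theta_s)\|^2ds}{\int_0^S\beta_s\,ds}\le3\epsilon^2,\qquad \frac1S\int_0^S\|\nabla\ell(\theta_s)\|\,ds\le\frac72\,\epsilon .$$
> In particular, if $q_0=\pi_{\theta_0}$, the weighted mean and $\min_{s\le S}\|\nabla\ell(\theta_s)\|^2$ are at most
> $$\frac{12\kappa\Delta}{S}=\mathcal O\left(\frac{C_\Gamma G\Delta}{\lambda S}\Big(1+K\log\big(1+\sqrt{\lambda S}/K\big)\Big)\right).$$
>
> (b) If $\|\Gamma\|\le M$ and $\beta_s\equiv\big(\Delta/(\kappa^2M^2S)\big)^{1/3}$, then
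> $$\frac1S\int_0^S\|\nabla\ell(\theta_s)\|^2ds\le4\Big(\frac{\kappa M\Delta}{S}\Big)^{2/3}+2e_0^2 .$$

Neither bound involves $|\mathcal X|$, $\min_x\pi_\theta(x)$ or a global mixing constant.

**Remark 3.7 (Global mixing).** Under Assumption 3.3 and the hypotheses of Proposition 3.4(a), any constant $0<\beta\le\mu/(C_\Gamma G_0)$ and any $q_0$ give
$$\frac1S\int_0^S\|\nabla\ell(\theta_s)\|^2ds\le\frac1S\Big(\frac{2\Delta}\beta+\frac{e_0^2}\mu\Big).$$
This follows from the standard Lyapunov argument, recalled in Appendix C.1. We claim no novelty for it. Unlike Theorem 3.6, it degrades as $1/\mu$.

### 3.4 Lower bounds

A *schedule* is any integrable function $\beta:[0,S]\to[0,\infty)$. It may be chosen with full knowledge of the problem, so adaptive rules are included.

> **Theorem 3.8 (Optimality).** In each case below there is a problem satisfying Assumptions 3.1–3.3, with $p=1$, a corrector (1) and $q_0=\pi_{\theta_0}$, such that the stated bound holds for every schedule and every solution of (2).
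>
> (a) Let $G,\lambda,C_\Gamma,\Delta>0$, $S\ge S_0(G,\lambda,C_\Gamma,\Delta)$ and $K\in[14,\infty]$. For a universal constant $c>0$,
> $$\min_{s\le S}\|\nabla\ell(\theta_s)\|^2\ge c\,\frac{C_\Gamma G\Delta\,W(S)}{\lambda S}.$$
>
> (b) Let $S\ge512$, $K=3$, $\lambda=C_\Gamma=M=1$ and $G=\Delta=2$. Then
> $$\frac1S\int_0^S\|\nabla\ell(\theta_s)\|^2ds\ge\frac{S^{-2/3}}{256}.$$

Part (a) matches Theorem 3.6(a) in all parameters, uniformly in $K$. Part (b) matches Theorem 3.6(b) up to a factor $(\log S)^{2/3}$. Appendix C.2 shows that no rate survives if Assumption 3.2 is replaced by a bound on $\nabla_\theta\log\pi_\theta$.

## 4 Examples

### 4.1 Mixtures of sequence distributions

**Noise.** Let $\mathcal X$ consist of sequences of $n$ tokens. The forward process replaces each token at rate one by a draw $a$ from a fixed law, which covers uniform and masking noise. Write $x^{l\leftarrow a}$ for $x$ with its $l$-th token replaced by $a$. Since $f(x^{l\leftarrow a})$ does not depend on $x_l$,
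$$\mathcal D_\nu(f)=\sum_{l=1}^n\mathbb E_{x\sim\nu,\,a}\big(f(x)-f(x^{l\leftarrow a})\big)^2\ge\sum_{l=1}^n\mathbb E_\nu\operatorname{Var}_\nu(f\mid x_{-l}).$$
For a product measure $\nu$, the right side is at least $\operatorname{Var}_\nu(f)$, by the Efron–Stein inequality. Proposition 3.4(b) therefore applies to mixtures of products with $\mu=1$.

**Reward.** Let $\ell(\theta)=-\pi_\theta[R]$ with $|R|\le R_{\max}$. With exact scores, the discrete REINFORCE estimator of Zekri and Boullé (2025) is
$$\Gamma(\nu,\theta)=\sum_{x,y}\nu(x)\nu(y)R(x)\,\nabla_\theta\log\frac{\pi_\theta(y)}{\pi_\theta(x)}.$$
Its integrand has norm at most $2R_{\max}G_0$. Pinsker's inequality for $\nu\otimes\nu$ then gives $C_\Gamma=4R_{\max}G_0$. With $\Delta=2R_{\max}$ and $q_0=\pi_{\theta_0}$, Theorem 3.6(a) yields
$$\min_{s\le S}\|\nabla\ell(\theta_s)\|^2=\mathcal O\Big(\frac{R_{\max}^2G_0^2\log(2+S)}{w_{\min}\,S}\Big). \tag{4}$$

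### 4.2 An exponential separation

Take $\mathcal X=\{0,1\}^n$ with $n$ odd and uniform noise. Let $\pi_\theta$ be the equal mixture of two product laws with marginals
$$\pi^\pm_\theta(x_l=1)=\frac12\pm\frac{2+\sin\theta_{\pm,l}}8 .$$
Here $G_0=\sqrt n$, so (4) is $\mathcal O(R_{\max}^2\,n\log(2+S)/S)$.

By Hoeffding's inequality, the indicator of $\{\sum_lx_l>n/2\}$ has Dirichlet form $e^{-\Omega(n)}$ and variance tending to $1/4$. The constant $\mu$ in (3) is at most the ratio of these two quantities (Appendix B.1). Bounds based on (3), including Remark 3.7, thus carry a factor $e^{\Omega(n)}$.

## 5 Conclusion

We determined the optimal stationarity rate of the coupled SEPO equations when the sampler mixes only locally. For the weighted mean, it interpolates between $\log S/S$ for a few modes and $S^{-1/2}$ for arbitrarily many. Like the theorem it improves, our analysis concerns continuous time and exact laws, and finitely many samples remain to be treated. The step sizes depend on the horizon, and Assumption 3.2 excludes large transfers of mass between modes that do not communicate. The lower bounds concern the whole class of gradients allowed by Assumption 3.3, so a particular estimator may do better.

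# Appendix

**Roadmap.** Appendix A fixes notation. Appendix B proves the results of Section 3 in order. Appendix C treats the globally mixing case and the need for Assumption 3.2.

## A Additional background details

**Notations.** We write $\pi_s=\pi_{\theta_s}$, $h_s=q_s/\pi_s$, $\Gamma_s=\Gamma(q_s,\theta_s)$, $r_+=\max(r,0)$ and $r\wedge r'=\min(r,r')$. We drop $s$ and $\theta$ when they are fixed.

**Standard facts.** We use Pinsker's inequality $\|\nu-\nu'\|_1\le\sqrt{2\,\mathrm{KL}(\nu\|\nu')}$ and the bound $\mathrm{KL}\le\chi^2$. Evolving two laws by the same Markov chain increases neither their KL divergence nor their $\ell^1$ distance. For the step sizes of Theorem 3.6, the right side of (2) is continuous and $\dot\theta_s$ is bounded. Solutions therefore exist on $[0,S]$ by Peano's theorem, and they are $C^1$.

## B Proofs of the results

### B.1 Proof of Proposition 3.4

In case (a), apply (3) to $\nu=(1+\delta f)\pi_\theta$ with $\pi_\theta[f]=0$. The terms of order $\delta^2$ give $\mu\operatorname{Var}_{\pi_\theta}(f)\le\mathcal E_\theta(f)$. We view this case as a mixture with one component. In case (b), we use the linearity of $\mathcal D_\nu$ in $\nu$. In both cases,
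$$\mu\sum_iw_i\operatorname{Var}_{\pi^i}(f)\le\mathcal E(f). \tag{5}$$

**Small sets.** If $\pi(f\ne0)\le w_{\min}/2$, then $\pi^i(f\ne0)\le1/2$ for each $i$. By Cauchy–Schwarz, $\operatorname{Var}_{\pi^i}(f)\ge\pi^i[f^2]/2$. Assumption 3.1 follows from (5).

**Local transport.** Let $0\le f\le1$ and $m=\pi^i[f]$. We have $\sum_x\nabla_\theta\pi^i(x)=0$ and $|f-m|\le f(1-m)+(1-f)m$. Hence
$$\|\nabla_\theta\pi^i[f]\|\le G_0\,\pi^i\big[|f-m|\big]\le2G_0\,m(1-m)=2G_0\big(\operatorname{Var}_{\pi^i}(f)+\pi^i[f(1-f)]\big).$$
Summing with the weights $w_i$ and using (5) gives Assumption 3.2. ∎

### B.2 Proof of Theorem 3.5

The proof has two parts:

1. three lemmas on a smoothed divergence curve,
2. a comparison of this curve with a barrier.

We may assume $v>0$. Measuring time in units of $1/\lambda$ replaces $(Q^\theta,v,S)$ by $(Q^\theta/\lambda,v/\lambda,\lambda S)$, so we may assume $\lambda=1$. We may also assume $K<\infty$. Indeed, Assumption 3.1 is empty along the path for any finite $K>1/\min_{s,x}\pi_s(x)$, and the corresponding $W(S)$ is at most $1+\sqrt S$.

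Define
$$a=\frac1{4Gv},\qquad \xi_s=24+1024K\log(1+\sqrt s/K),\qquad b_s=\frac a{\xi_s}.$$
Since $24\le\xi_s\le1024\,W(S)$, we have $a\ge b_s\ge4/\eta\ge4$.

For $h,t>0$, let
$$N=(h^a+t^a)^{1/a},\qquad z=a\log\frac ht,\qquad P=\frac1{1+e^{-z}},\qquad F=(1-P)^{1-1/a},\qquad \omega=PF .$$
Then $\partial_hN=P^{1-1/a}$, $\partial_tN=F$ and $N=h\,\partial_hN+tF$. Moreover,
$$1-P\le F\le\sqrt{1-P},\qquad F(1-F)\le\omega\le e^{-|z|/2}. \tag{6}$$
Evaluating at $h=h_s(x)>0$ turns these quantities into functions on $\mathcal X$. The curve and the barrier are the convex functions
$$U_s(t)=\pi_s\big[N(h_s,t)\big],\qquad B_s(t)=(1+t^{b_s})^{1/b_s}.$$

#### B.2.1 Technical lemmas

> **Lemma B.1 (Bregman divergence).** Fix $t>0$, and let $P',F'$ be the values of $P,F$ at $h'$. Then
> $$D(h,h'):=N(h,t)-h\,\partial_hN(h',t)-tF'\ \ge\ \frac ta\Big[(\sqrt P-\sqrt{P'})^2+(\sqrt F-\sqrt{F'})^2\Big].$$

*Proof.* Write $N=N(h,t)$. Since $h=NP^{1/a}$ and $t=N(1-P)^{1/a}$, we have $D=N\phi(1/a)$, where
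$$\phi(\gamma)=1-P^\gamma P'^{\,1-\gamma}-(1-P)^\gamma(1-P')^{1-\gamma}.$$
The function $\phi$ is concave and $\phi(0)=0$. With $Y=\sqrt{1-P}$ and $Y'=\sqrt{1-P'}$, this gives
$$\phi(1/a)\ge\frac2a\,\phi(1/2)=\frac1a\Big[(\sqrt P-\sqrt{P'})^2+(Y-Y')^2\Big].$$
Now $N=tY^{-2/a}\ge t$. Also $|1-r^{1-1/a}|\le|1-r|$ for all $r>0$. Taking $r=Y'/Y$ gives $|\sqrt F-\sqrt{F'}|\le Y^{-1/a}|Y-Y'|$. Thus $N(Y-Y')^2\ge t(\sqrt F-\sqrt{F'})^2$, and the claim follows. ∎

> **Lemma B.2 (Growth of the curve).** Fix $s$ and $t$, and let $\tau>0$ satisfy $\pi_s(\omega>\tau)\le1/K$. Then
> $$\partial_sU_s(t)\le\frac t{2a}\,\pi_s[\omega\wedge\tau].$$

*Proof.* By homogeneity, $U_s(t)=\sum_xN(q_s(x),t\pi_s(x))$. Therefore
$$\partial_sU_s(t)=\sum_x\dot q(x)\,\partial_hN(h(x),t)+t\sum_x\dot\pi(x)F(x). \tag{7}$$
The first sum equals
$$\sum_{x\ne y}\pi(x)Q^\theta(y,x)\,h(x)\big(\partial_hN(h(y),t)-\partial_hN(h(x),t)\big).$$
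We add $t\sum_{x\ne y}\pi(x)Q^\theta(y,x)(F(y)-F(x))$, which vanishes by stationarity. The result is $-\sum_{x\ne y}\pi(x)Q^\theta(y,x)D(h(x),h(y))$. By Lemma B.1, the first sum in (7) is at most $-2tI/a$, where $I=\mathcal E(\sqrt P)+\mathcal E(\sqrt F)$.

Since $\sqrt P$ and $\sqrt F$ take values in $[0,1]$, we have $\mathcal E(F)\le4I$ and $\mathcal E(\sqrt\omega)\le2I$. Assumption 3.1 applies to $(\sqrt\omega-\sqrt\tau)_+$, whose Dirichlet form is at most $\mathcal E(\sqrt\omega)$. Hence
$$\pi[\omega]\le2\pi\big[(\sqrt\omega-\sqrt\tau)_+^2\big]+2\pi[\omega\wedge\tau]\le4I+2\pi[\omega\wedge\tau].$$
By Assumption 3.2 and (6), the second term in (7) is at most
$$tGv\big(\mathcal E(F)+\pi[\omega]\big)\le\frac t{4a}\big(8I+2\pi[\omega\wedge\tau]\big).$$
The terms in $I$ cancel when we add the two bounds. ∎

For the next lemma, put $P_b=t^b/(1+t^b)$ and $w(t)=P_b^{1-1/b}(1-P_b)\in(0,1)$. Direct differentiation gives
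$$B'(t)=P_b^{1-1/b},\qquad \frac{dB'}{d\log t}=(b-1)\,w,\qquad\Big|\frac{d\log w}{d\log t}\Big|\le b. \tag{8}$$

> **Lemma B.3 (Little mass near a contact point).** Fix $s$, and suppose that $t$ maximizes $U-B$ on $(0,\infty)$. Then, for every $r\ge2$,
> $$\pi(|z|\le r)\le32\,w(t)\,\frac r\xi\,e^{6r/\xi}.$$

*Proof.* Let $\delta=2r/a$ and $t_j=te^{j\delta}$. The function $F(h,\cdot)$ is increasing and $U'(\cdot)=\pi[F(h,\cdot)]$. On $\{|z|\le r\}$, (6) gives
$$F(h,t_1)-F(h,t_{-1})\ge\frac1{1+e^{-r}}-e^{-r/2}\ge\frac12 .$$
Thus $\pi(|z|\le r)\le2\big(U'(t_1)-U'(t_{-1})\big)$.

Let $\tilde U$ and $\tilde B$ be $U$ and $B$ minus their tangent lines at $t$. Maximality gives $U'(t)=B'(t)$ and $0\le\tilde U\le\tilde B$. By convexity,
$$\tilde U'(t_1)\le\frac{\tilde B(t_2)}{t_2-t_1}\le\frac{t_2-t}{t_2-t_1}\,\tilde B'(t_2)=(1+e^{-\delta})\,\tilde B'(t_2).$$
In the same way, $-\tilde U'(t_{-1})\le-(1+e^{\delta})\tilde B'(t_{-2})$. Adding these bounds and using (8),
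$$U'(t_1)-U'(t_{-1})\le2e^\delta\big(B'(t_2)-B'(t_{-2})\big)\le8\,b\delta\,e^{3b\delta}\,w(t).$$
Finally, $b\delta=2r/\xi$. ∎

#### B.2.2 Main proof

**Contact point.** We claim that $U_s(t)\le B_s(t)$ on $[0,S]\times(0,\infty)$. This holds at $s=0$, because $h_0=1$ and $a\ge b_0$.

Both functions lie in $[1,1+t]$. For $t\ge1$, both lie in $[t,t+Ct^{-3}]$ with $C$ independent of $s$, since $h_s$ is bounded on $[0,S]$. Hence $U_s(t)-B_s(t)\to0$ as $t\to0$ and as $t\to\infty$, uniformly in $s$.

If the claim fails, the difference attains a positive maximum at some $(s,t)$ with $s>0$. At that point,
$$\partial_sU_s(t)\ge\partial_sB_s(t), \tag{9}$$
and Lemma B.3 applies. We write $w=w(t)$ and $\xi=\xi_s$.

**Evolution of the curve.** Let $r_0=\xi/(64K)$. Set $r_1=r_0$ if $r_0\ge2$, and $r_1=0$ otherwise. Let $\tau=e^{-r_1/2}$. By (6), $\{\omega>\tau\}\subset\{|z|<r_1\}$. This set is empty if $r_1=0$. Otherwise Lemma B.3 bounds its mass by $e^{6/(64K)}/(2K)\le1/K$. So Lemma B.2 applies with this $\tau$.

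For any $r\ge0$, use Lemma B.3 at $r+2$, together with $\xi\ge24$ and $r+2\le8e^{(r+2)/8-1}$. This gives
$$\pi(|z|\le r)\le256\,\frac w\xi\,e^{3r/8-1/4}.$$
Since $r_1\ge r_0-2$,
$$\pi[\omega\wedge\tau]\le\pi\big[e^{-\max(|z|,r_1)/2}\big]=\frac12\int_{r_1}^\infty e^{-r/2}\,\pi(|z|\le r)\,dr\le1024\,\frac w\xi\,e^{-r_0/8}.$$
Therefore
$$\partial_sU_s(t)\le2^9\,\frac{tw}{a\xi}\,e^{-\xi/(512K)}. \tag{10}$$

**Evolution of the barrier.** The derivative of $\log B$ with respect to $1/b$ is
$$-P_b\log P_b-(1-P_b)\log(1-P_b)\ge2P_b(1-P_b).$$
Since $1/b=\xi/a$ and $BP_b(1-P_b)=tw$, we get $\partial_sB_s(t)\ge2tw\,\dot\xi/a$. With $\sigma=\sqrt s/K$,
$$\dot\xi=\frac{512}{K\sigma(1+\sigma)},\qquad \xi\ge\frac{1024K\sigma}{1+\sigma},\qquad e^{-\xi/(512K)}\le\frac1{(1+\sigma)^2}.$$
Hence $\xi\dot\xi\ge2^{19}e^{-\xi/(512K)}$, and
$$\partial_sB_s(t)\ge2^{20}\,\frac{tw}{a\xi}\,e^{-\xi/(512K)}.$$
Together with (10), this contradicts (9). The claim follows.

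**Conclusion.** We now have $\pi_s[\max(h_s,t)]\le U_s(t)\le B_s(t)$ for all $t$. With $b=b_s\ge4/\eta\ge4$,
$$\begin{aligned}\chi^2(q_s\|\pi_s)&=2\int_0^\infty\big(\pi_s[\max(h_s,t)]-\max(1,t)\big)\,dt\\&\le\frac2b\Big(\int_0^1t^b\,dt+\int_1^\infty t^{1-b}\,dt\Big)\le\frac6{b^2}\le\eta^2 .\qquad∎\end{aligned}$$

### B.3 Proof of Theorem 3.6

**Gradient error.** We first show that $\|\dot\theta_s\|\le v$ on $[0,S]$ implies
$$\|\Gamma_s-\nabla\ell(\theta_s)\|\le\kappa v+e_0 . \tag{11}$$
Let $\bar q_s$ solve the sampling equation along the same path $(\theta_s)$, starting from $\pi_{\theta_0}$. Then $\mathrm{KL}(q_s\|\bar q_s)\le\mathrm{KL}(q_0\|\pi_{\theta_0})$, so $\|\Gamma_s-\Gamma(\bar q_s,\theta_s)\|\le e_0$.

If $\eta\le1$, Theorem 3.5 gives $\|\Gamma(\bar q_s,\theta_s)-\nabla\ell(\theta_s)\|\le C_\Gamma\eta$. If $\eta>1$, compare $\bar q_s$ and $\pi_s$ with their midpoint. Each has KL divergence at most $\log2$ from it, so the same norm is at most $2C_\Gamma\le2C_\Gamma\eta$. Since $2C_\Gamma\eta=\kappa v$, (11) follows.

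**Evolution of the loss.** By polarization,
$$\frac d{ds}\ell(\theta_s)=-\frac{\beta_s}2\Big(\|\nabla\ell(\theta_s)\|^2+\|\Gamma_s\|^2-\|\Gamma_s-\nabla\ell(\theta_s)\|^2\Big).$$
Integrating gives
$$\int_0^S\beta_s\big(\|\nabla\ell(\theta_s)\|^2+\|\Gamma_s\|^2\big)ds\le2\Delta+\int_0^S\beta_s\|\Gamma_s-\nabla\ell(\theta_s)\|^2ds. \tag{12}$$

**Clipped step size.** In case (a) the speed is at most $v$, so the error (11) is at most $\epsilon$. Let $\mathcal B=\int_0^S\beta_s\,ds$. The right side of (12) is at most $2\Delta+\epsilon^2\mathcal B$.

We have $v\epsilon S\ge\kappa v^2S=4\Delta$ and $v\max\{\epsilon,\|\Gamma_s\|\}\le\beta_s(\epsilon^2+\|\Gamma_s\|^2)$. Hence
$$4\Delta\le v\int_0^S\max\{\epsilon,\|\Gamma_s\|\}\,ds\le2\Delta+2\epsilon^2\mathcal B. \tag{13}$$
Thus $\Delta\le\epsilon^2\mathcal B$, and (12) gives the first bound.

Next, $\mathcal B\le vS/\epsilon$ and $2\Delta\le v\epsilon S/2$. So (13) gives $\frac1S\int_0^S\|\Gamma_s\|\,ds\le\frac52\epsilon$, and (11) gives the second bound.

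**Constant step size.** In case (b) the speed is at most $\beta M$. By (11) and (12),
$$\frac1S\int_0^S\|\nabla\ell(\theta_s)\|^2ds\le\frac{2\Delta}{\beta S}+2\kappa^2M^2\beta^2+2e_0^2 .$$
Substituting the value of $\beta$ completes the proof. ∎

### B.4 Proof of Theorem 3.8

In both parts, $\theta_0=0$, the loss is nonincreasing, and
$$\Gamma(\nu,\theta)=\min\Big\{0,\ \ell'(\theta)+\frac{C_\Gamma}{\sqrt2}\|\nu-\pi_\theta\|_1\Big\}. \tag{14}$$
Then $\Gamma(\pi_\theta,\theta)=\ell'(\theta)$ and $|\Gamma|\le|\ell'|$. Assumption 3.3 holds by Pinsker's inequality. Under any schedule, $\theta_s$ is absolutely continuous and nondecreasing.

#### B.4.1 Proof of part (a)

Multiplying $Q$ by a constant only changes the unit of time. Changing the unit of $\theta$ multiplies $G$, $C_\Gamma$ and $\ell'$ by a common factor. The claim is invariant under both operations, so we may assume $G=6$ and $\lambda=1/96$. Below, $C$, $C_1$ and the constants in $\mathcal O(\cdot)$ are universal.

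**Parameters.** For $S\ge4$, set
$$k=\big\lfloor\min(K/7,\sqrt S)\big\rfloor\ge2,\qquad L=1+\big\lfloor\tfrac18\log_2(S/k^2)\big\rfloor .$$
Then
$$2^L\le2S^{1/8},\qquad k^22^L\le2S,\qquad W(S)/C\le kL\le\sqrt S. \tag{15}$$
To check the bound on $W(S)$, suppose first that $K\le7\sqrt S$. Then $k\le K\le14k$ and $\log(1+\sqrt S/k)\le CL$. Otherwise, $k\ge\sqrt S/2$ and $W(S)\le1+\sqrt S$.

**A moving row of modes.** Let $J=2(k-1)L$ and $\mathcal M=\{0,2L,\dots,J\}$. Define a law on $\mathbb Z$ by
$$\rho(x)=2^{-\operatorname{dist}(x,\mathcal M)}/Z .$$
The normalizing constant satisfies $k\le Z\le3k$. Every ratio $\rho(x+1)/\rho(x)$ equals $2$ or $1/2$.

Fix an integer $H\ge1$, to be chosen later. Write $u\in[0,H]$ as $u=j+\alpha$, with $j\in\{0,\dots,H-1\}$ and $\alpha\in[0,1]$. For any function $\varphi$ on $\mathbb Z$, define its shift
$$\varphi_u(x)=(1-\alpha)\,\varphi(x-j)+\alpha\,\varphi(x-j-1).$$

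Let $A=J+H+2$ and $\mathcal X=\{-A,\dots,A\}$. Let $\pi^u$ be the image of $\rho_u$ under projection onto $\mathcal X$. It equals $\rho_u$ in the interior and $2\rho_u$ at $\pm A$.

We set $\pi_\theta=\pi^{u(\theta)}$. Here $u(j+r)=j+3r^2-2r^3$ for $r\in[0,1]$, and $u$ is extended by constants outside $[0,H]$. We have $0\le u'\le3/2$, and $u'$ vanishes at the integers. All shifts are therefore $C^1$ in $\theta$.

The forward process jumps from $x<A$ to $x+1$ at rate one. Its corrector has
$$\mathcal E(f)=\sum_{x=-A}^{A-1}\pi^u(x)\big(f(x+1)-f(x)\big)^2 .$$

**Assumption 3.1.** Each point of $\mathcal M+j$ has mass at least $1/(6k)>1/K$. So $f$ vanishes at these points whenever $\pi^u(f\neq0)\le1/K$. For a finite sequence with $f_0=0$, Young's convolution inequality gives
$$\sum_{i\ge1}2^{-i}f_i^2\le(1-2^{-1/2})^{-2}\sum_{i\ge1}2^{-i}(f_i-f_{i-1})^2\le12\sum_{i\ge1}2^{-i}(f_i-f_{i-1})^2 .$$
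Apply this on the $2k$ edge-disjoint slopes that descend from $\mathcal M+j$ and cover $\mathcal X$. Since $\frac12\le\pi^u(x)/\rho(x-j)\le4$, we obtain $\pi^u[f^2]\le96\,\mathcal E(f)$.

**Assumption 3.2.** Summation by parts gives
$$\partial_u\pi^u[f]=\sum_{x=-A}^{A-1}\rho(x-j)\big(f(x+1)-f(x)\big). \tag{16}$$
For $r,r'\in[0,1]$,
$$|r-r'|\le r+r'-2rr'=(r-r')^2+r(1-r)+r'(1-r'). \tag{17}$$
Also, $\rho(x-j)\le2\min\{\pi^u(x),\pi^u(x+1)\}$. For $0\le f\le1$ we conclude that
$$|\partial_\theta\pi_\theta[f]|\le3\,\mathcal E(f)+6\,\pi_\theta[f(1-f)].$$

**A test function.** Let $i(x)$ be the number of points of $\mathcal M$ in $(-\infty,x]$. Define
$$\zeta(x)=\frac{\min\{i(x),\,k-i(x)\}}k,\qquad g=\frac\zeta\rho,\qquad \psi(x)=\sum_{y<x}g(y).$$
The function $\zeta$ is supported in $[0,J-1]$. It jumps only at points of $\mathcal M$, by at most $1/k$. Therefore
$$|\zeta(x)-\zeta(x-1)|\le3\rho(x),\qquad \sum_x\zeta(x)=\frac{2L}k\Big\lfloor\frac{k^2}4\Big\rfloor\ge\frac{kL}3 .$$
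Moreover, $0\le g\le\frac32k2^L$. Summing geometric series gives $0\le\psi\le5k^22^L\le10S$.

Let $\mathcal L=(Q^\theta)^{\mathsf T}$ be the generator acting on functions. The increments of $\psi_u$ are given by $g_u$, which vanishes near $\pm A$. Hence
$$\mathcal L\psi_u(x)=\frac{\rho_u(x)g_u(x)-\rho_u(x-1)g_u(x-1)}{\rho_u(x)}.$$
Because neighboring values of $\rho$ have ratio $2$ or $1/2$, the product
$$\rho_u(x)\,(1/\rho)_u(x)=1+\tfrac12\alpha(1-\alpha)$$
does not depend on $x$. Replacing $\zeta(x-j-1)$ by $\zeta(x-j)$ in $g_u(x)$ thus gives
$$\rho_u(x)g_u(x)=\big(1+\tfrac12\alpha(1-\alpha)\big)\zeta(x-j)+\mathcal O\big(\rho(x-j)\big).$$
Using the bound on the increments of $\zeta$ once more, we get $\|\mathcal L\psi_u\|_\infty\le C$.

Finally, $\partial_u\psi_u(x)=-g(x-j-1)$, and (16) gives
$$(\partial_u\pi^u)[\psi_u]=\sum_x\rho(x-j)\,g_u(x)\ge\frac12\sum_x\zeta(x)\ge\frac{kL}6 .$$

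**A speed limit.** Suppose that $\|q_s-\pi_s\|_1\le\delta$ on $[0,S]$, where $\delta\,2^L\le1/18$. Let $u_s=u(\theta_s)$ and $m_s=(\pi_s-q_s)[\psi_{u_s}]$. Recall that $\dot u_s\ge0$ and $\pi_s[\mathcal L\psi_{u_s}]=0$. For almost every $s$,
$$\dot m_s=\dot u_s\Big((\partial_u\pi^u)[\psi_u]+(\pi_s-q_s)[\partial_u\psi_u]\Big)+(\pi_s-q_s)[\mathcal L\psi_u]\ \ge\ \frac{kL}{12}\,\dot u_s-C\delta,$$
where $u=u_s$. Since $m_0=0$ and $m_S\le10\delta S$, integration yields
$$u(\theta_S)\le\frac{C_1\,\delta S}{kL}. \tag{18}$$

**Conclusion.** Choose
$$\epsilon^2=\frac{C_\Gamma\Delta\,kL}{4C_1S},\qquad\delta=\frac{\sqrt2\,\epsilon}{C_\Gamma},\qquad H=\lfloor\Delta/\epsilon\rfloor-1 .$$
By (15), $\epsilon^2\le C_\Gamma\Delta/(4C_1\sqrt S)$. So for $S\ge S_0$, with $S_0$ independent of $K$, we have $\delta\,2^L\le1/18$ and $H\ge\Delta/(2\epsilon)$.

Let $\ell'$ be continuous with values in $[-\epsilon,0]$, equal to $-\epsilon$ on $[0,H]$ and to zero outside $[-1,H+1]$. Then $\ell(0)-\inf\ell\le\Delta$.

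On any time interval where $\|q_s-\pi_s\|_1>\delta$, the gradient (14) vanishes. The target is then fixed, and this distance cannot increase. Since the distance starts at zero, it never exceeds $\delta$. Now (18) gives
$$u(\theta_S)\le\frac{\sqrt2\,\Delta}{4\epsilon}<H.$$
Thus $\theta_s\in[0,H]$ and $|\ell'(\theta_s)|^2=\epsilon^2$ for all $s\le S$. The claim follows from $kL\ge W(S)/C$. ∎

#### B.4.2 Proof of part (b)

**Construction.** Let $\mathcal X=\{-,0,+\}$, with forward jumps $0\to\pm$ at rate one. Set
$$r=S^{-1/3}\le\tfrac18,\qquad \ell'(\theta)=-\frac1{\cosh\theta},\qquad\rho(\theta)=r\,\ell'(\theta)^2,\qquad\pi_\theta=\big(\tfrac12-\rho,\ \rho,\ \tfrac12\big).$$
We use (14) with $C_\Gamma=1$. Then $\ell(0)-\inf\ell\le2$, $|\Gamma|\le1$, and $\mathcal E(f)=\rho\sum_\pm(f(\pm)-f(0))^2$.

Both outer states have mass above $1/3$. A function with $\pi(f\ne0)\le1/3$ is therefore supported at $0$, and Assumption 3.1 holds with $K=3$ and $\lambda=1$. Next, $|\partial_\theta\pi_\theta[f]|\le2\rho\,|f(0)-f(-)|$ and $\rho\le\pi_\theta(-)$. By (17), Assumption 3.2 holds with $G=2$.

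**The imbalance persists.** Let $m_s=q_s(+)-q_s(-)$, so that $m_0=r$. By (1),
$$\dot m_s=-2\rho\,q_s(+)+\frac{\rho\,q_s(-)}{1/2-\rho}\ge-2\rho(\theta_s)\,m_s .$$

If $\int_0^S\rho(\theta_s)\,ds\ge1$, then $\frac1S\int_0^S\ell'(\theta_s)^2ds\ge1/(rS)=S^{-2/3}$, and we are done.

Otherwise, $m_s\ge re^{-2}\ge r/8$ on $[0,S]$. At any time when $|\ell'(\theta_s)|\le r/16$,
$$\|q_s-\pi_s\|_1\ge m_s-\rho(\theta_s)\ge\frac r8-\frac{r^3}{256}\ge\frac r9,$$
so the gradient (14) vanishes. The parameter therefore never enters the region $\{|\ell'|<r/16\}$. Hence $\ell'(\theta_s)^2\ge r^2/256=S^{-2/3}/256$ for all $s\le S$. ∎

## C Mathematical supplements

### C.1 The globally mixing case

We prove Remark 3.7. Let $y_s=\mathrm{KL}(q_s\|\pi_s)$. We use (3), the identity $\pi_\theta[\nabla_\theta\log\pi_\theta]=0$, and Pinsker's inequality to get
$$\dot y_s\le-2\mu y_s+G_0\sqrt{2y_s}\,\beta\|\Gamma_s\|\le-\mu y_s+\frac{G_0^2\beta^2}{2\mu}\|\Gamma_s\|^2 .$$
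For $\beta\le\mu/(C_\Gamma G_0)$, integration and Assumption 3.3 give
$$\int_0^S\|\Gamma_s-\nabla\ell(\theta_s)\|^2ds\le C_\Gamma^2\int_0^Sy_s\,ds\le\frac{e_0^2}\mu+\int_0^S\|\Gamma_s\|^2ds .$$
Inserting this into (12) proves the claim.

### C.2 A bounded score cannot replace Assumption 3.2

Take two states with $\pi_\theta(1)=\frac12+\frac18\sin\theta$, and start from $\theta_0=0$ and $q_0=\pi_0$. Then $\partial_\theta\log\pi_\theta$ is bounded, and Assumption 3.1 is empty for $K=3$. Let $\ell'(\theta)=-1/(100\cosh\theta)$, and use (14) with $C_\Gamma=1$.

Given $S$, choose the forward flip rate so small that $\|q_s-q_0\|_1\le1/10$ on $[0,S]$ along every parameter path. Whenever $\theta_s\in[1,2]$,
$$\|q_s-\pi_s\|_1\ge\tfrac14\sin1-\tfrac1{10}>\tfrac1{10},$$
so the gradient (14) vanishes. Hence $\theta_s\in[0,1]$ and $|\ell'(\theta_s)|\ge1/200$ on $[0,S]$ for every schedule, however large $S$ is.
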